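# Tuning-Free Maximum Likelihood Training of Latent Variable Models with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharrock, Dodd and Nemeth (2024) proved a descent lemma for SVGD EM, a particle method for marginal maximum likelihood estimation. Their lemma needs infinitely many particles, a transport inequality, and a learning rate bound that depends on the unknown trajectory. We remove all three requirements. With $N$ particles and an explicit constant learning rate, SVGD EM brings the average squared gradient of the free energy down to $O(1/N)$ in $O(N)$ iterations. The best previous bound, available only for plain Stein variational gradient descent, needs $N^2$ iterations. We then introduce a variant with no learning rate and nearly linear cost per iteration. It stops by itself after $O(N)$ iterations, and its last iterate has squared gradient $O(\log N/N)$, without convexity or a bounded Hessian. For smooth models with suitable tails, both results transfer to the gradient of the marginal log-likelihood, up to logarithmic factors.

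## 1 INTRODUCTION

A latent variable model assigns a joint density $p_\theta(z,x)$ to observations $x$ and latent variables $z\in\mathbb R^{d_z}$, given a parameter $\theta\in\mathbb R^{d_\theta}$. Marginal maximum likelihood estimation (MMLE) seeks a maximizer $\theta_*$ of

$$\ell(\theta)=\log\int p_\theta(z,x)\,dz .$$

The EM algorithm (Dempster et al., 1977) can be read as alternating minimization of a free energy (Neal and Hinton, 1998). When its steps are intractable, one can instead move $\theta$ and a cloud of particles down the gradient of that free energy (Kuntz et al., 2023).

Sharrock et al. (2024) proposed two such methods. The first, SVGD EM, moves the particles by Stein variational gradient descent (SVGD; Liu and Wang, 2016). Their Theorem 1 shows that its population limit decreases the free energy, provided that the posteriors satisfy Talagrand's T1 inequality and the learning rate lies below an infimum taken over the whole trajectory. The second, Coin EM, has no learning rate. Their Theorem 2 gives a rate for an idealized population version of it, under convexity and a condition on the iterates that has not been verified. Both methods cost order $N^2$ per iteration, and neither theorem covers finite $N$.

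**Our contributions.** We prove three finite-particle results.

- Theorem 1 gives the descent lemma for SVGD EM without T1 and with an explicit learning rate. It also extends the resulting rate to the $N$-particle algorithm.
- Theorem 2 gives a descent lemma and a last-iterate rate for a new tuning-free algorithm, Occam EM. Its assumptions concern only the model and the kernel.
- Theorem 3 converts both results into bounds on $\nabla\ell$. For Occam EM, the likelihood gap after $T$ iterations is $\tilde O(T^{-1/2})$ if $\ell$ is concave and $\tilde O(T^{-1})$ if $\ell$ is strongly concave, where $T$ is of order $N$.

Theorems 1 and 2 improve on the known complexity even when there is no parameter to learn (Sec. 3).

## 2 MAXIMUM LIKELIHOOD TRAINING WITH FINITELY MANY PARTICLES

**Notation.** Write $\pi_\theta(z)=p_\theta(z,x)=e^{-V(\theta,z)}$ and $D=d_\theta+d_z$. We allow $d_\theta=0$, which is the sampling problem. Throughout, $\ell_*=\sup\ell$ is finite. We put $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and write $J$ for a Jacobian matrix.

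The kernel $k$ is positive semi-definite and has continuous mixed derivatives $\nabla_1\nabla_2k$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_k$, and $\mathcal H=\mathcal H_k^{d_z}$. The initial particles $z_0^1,\dots,z_0^N$ are independent draws from a density $\mu_0$, and $\mu_t^N=\frac1N\sum_i\delta_{z_t^i}$.

### 2.1 The Free Energy

The free energy is

$$\mathcal F(\theta,\mu)=\int\log\frac{\mu}{\pi_\theta}\,d\mu=\mathrm{KL}(\mu\,\|\,p_\theta(\cdot|x))-\ell(\theta)\ \ge\ -\ell_* .$$

Its gradient in $\theta$ and its negative kernelized gradient in $\mu$ are

$$g_{\theta,\mu}=\int\nabla_\theta V(\theta,z)\,\mu(dz),\qquad \phi_{\theta,\mu}=\int\big[\nabla_1k(z,\cdot)-k(z,\cdot)\nabla_zV(\theta,z)\big]\mu(dz).$$

Both are also defined for empirical measures. As in Sharrock et al. (2024), we measure stationarity by

$$I(\theta,\mu)=\|g_{\theta,\mu}\|^2+\|\phi_{\theta,\mu}\|_{\mathcal H}^2 .$$

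The second term is the squared kernel Stein discrepancy (KSD) between $\mu$ and the posterior. With the Stein operator $\mathcal A_\theta u=\operatorname{div}u-\langle\nabla_zV,u\rangle$, the reproducing property gives

$$\int\mathcal A_\theta u\,d\mu=\langle\phi_{\theta,\mu},u\rangle_{\mathcal H},\qquad u\in\mathcal H. \tag{1}$$

The initial gap and its Monte Carlo estimate are

$$\Delta=\mathcal F(\theta_0,\mu_0)+\ell_*,\qquad \Delta_N=\frac1N\sum_{i=1}^N\log\frac{\mu_0(z_0^i)}{\pi_{\theta_0}(z_0^i)}+\ell_* .$$

If $\Delta<\infty$, then $\Delta_N\to\Delta$ almost surely.

### 2.2 Minimizing the Free Energy with a Constant Learning Rate

SVGD EM is the recursion

$$\theta_{t+1}=\theta_t-\gamma g_{\theta_t,\mu_t},\qquad \mu_{t+1}=(\mathrm{id}+\gamma\phi_{\theta_{t+1},\mu_t})_\#\mu_t .$$

Started from $\mu_0$, this is the population limit. Started from $\mu_0^N$, it is Algorithm 1 of Sharrock et al. (2024). In either case put $\tilde I_t=\|g_{\theta_t,\mu_t}\|^2+\|\phi_{\theta_{t+1},\mu_t}\|^2_{\mathcal H}$. We keep the first two assumptions of that paper and drop the T1 inequality.

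**Assumption 1.** $\|k(z,\cdot)\|_{\mathcal H_k}\le B$ and $\|\nabla_1k(z,\cdot)\|_{\mathcal H}\le B$ for all $z$.

**Assumption 2.** $V$ is $C^2$ and $\|\nabla^2V\|_{\rm op}\le M$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\bar\Delta>0$, put $R=2\sqrt{M(\bar\Delta+d_z)}$, and let*

$$0<\gamma\le\gamma_*=\min\Big\{\frac1{2M},\ \frac1{2B^2(M+2R+2)}\Big\}.$$

*(a) In the population limit, if $\Delta\le\bar\Delta$, then for all $t\geq0$,*

$$\mathcal F(\theta_{t+1},\mu_{t+1})-\mathcal F(\theta_t,\mu_t)\le-\tfrac\gamma2\tilde I_t .$$

*(b) For $N$ particles, suppose also that $k$ is $C^2$ with $\|\nabla_1^2k\|_{\rm HS}\le B^2$. Let $\theta_0$ be drawn, independently of the particles, from a density $\nu$ such that $\log\nu$ is $\sqrt N$-Lipschitz. For $T\ge1$ and $\delta\in(0,1)$, put*

$$\kappa=1+2Md_\theta+2B^2\big((M+1)d_z+R\big),\qquad\lambda=\log\frac{T+1}{\delta}.$$

*Outside an event of probability at most $\delta$, whenever $\Delta_N+(\gamma\kappa T+\lambda)/N\le\bar\Delta$ we have*

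$$\frac1T\sum_{t=0}^{T-1}\tilde I_t\le\frac{2(\Delta_N+\lambda/N)}{\gamma T}+\frac{2\kappa}N,\qquad \min_{1\le t\le T}\ell(\theta_t)\ge\ell_*-\bar\Delta-d_z .$$

The proof is in App. A.2.

**Remark 1.** The choice $\nu\propto e^{-\sqrt N\|\theta-\bar\theta\|}$ perturbs a given starting point $\bar\theta$ by order $N^{-1/2}$. Suppose $\mathcal F(\bar\theta,\mu_0)<\infty$, and take $\bar\Delta=\mathcal F(\bar\theta,\mu_0)+\ell_*+2$, $\gamma=\gamma_*$ and $T=\lfloor N/(\gamma\kappa)\rfloor$. The condition on $\Delta_N$ then holds with probability tending to one, and the bound is $O(1/N)$. The learning rate does not depend on $N$.

### 2.3 Minimizing the Free Energy without a Learning Rate

Theorem 1 still requires bounds on $M$ and $\Delta$ to set $\gamma$. Our second algorithm needs neither. It uses one random feature of the kernel per iteration.

**Assumption 3.** $k(z,z')=\mathbb E[f(z)f(z')]$ for a random $C^1$ function $f$ with $|f|\le1$ and $\|\nabla f\|\le1$.

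**Assumption 4.** $V$ is $C^1$. There are a measurable function $\Lambda\ge\|\nabla V\|$ and constants $M_0\ge0$, $M_1>0$ such that

$$V(y+h)\le V(y)+\langle\nabla V(y),h\rangle+\tfrac12\Lambda(y)\|h\|^2\qquad(y\in\mathbb R^D,\ \|h\|\le\tfrac12),$$

$$\int e^{(\Lambda(\theta,z)-M_0)/M_1}\pi_\theta(z)\,dz\le e^{\ell_*}\qquad(\theta\in\mathbb R^{d_\theta}).$$

**Remark 2.** Up to a constant factor, every translation-invariant kernel satisfying Assumption 1 satisfies Assumption 3. Write $k=\int\cos\langle\omega,z-z'\rangle\,\varsigma(d\omega)$. Draw $\omega$ from the normalization of $\langle\omega\rangle^2\varsigma(d\omega)$, draw $\beta$ uniformly from $[0,2\pi]$, and take $f(z)=\cos(\langle\omega,z\rangle+\beta)/\langle\omega\rangle$.

**Remark 3.** Call $V$ *$M$-upper smooth* if $V(y+h)\le V(y)+\langle\nabla V(y),h\rangle+\frac M2\|h\|^2$ for all $y,h$. This is weaker than Assumption 2. It implies Assumption 4 with

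$$\Lambda=M+\|\nabla V\|,\qquad M_0=M+2\sqrt{MD},\qquad M_1=\sqrt{M/D},$$

by Lemma 1 in App. A.1 and the inequality $\|\nabla V\|\le M_1\|\nabla V\|^2/(4M)+M/M_1$. Section 4 shows that Assumption 4 is strictly weaker than upper smoothness.

Given a feature $f$ and a vector $\xi=(\xi^\theta,\xi^z)\in\mathbb R^D$ with $\|\xi\|\le\frac12$, consider the move $\theta\mapsto\theta+\xi^\theta$, $z\mapsto z+f(z)\xi^z$. The second map is a diffeomorphism with Jacobian determinant $1+\langle\xi^z,\nabla f\rangle$. The particles therefore estimate the resulting decrease in free energy by

$$\Gamma(\xi)=\frac1N\sum_{i=1}^N\Big[V(\theta,z^i)-V\big(\theta+\xi^\theta,z^i+f(z^i)\xi^z\big)+\log\big(1+\langle\xi^z,\nabla f(z^i)\rangle\big)\Big].$$

The gradient of this gain at zero is

$$c=(c^\theta,c^z)=\frac1N\sum_{i=1}^N\Big(-\nabla_\theta V(\theta,z^i),\ \nabla f(z^i)-f(z^i)\nabla_zV(\theta,z^i)\Big).$$

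Differentiating $k(z,z')=\mathbb E[f(z)f(z')]$ under the expectation shows that $(c^\theta,f(\cdot)c^z)$ has mean $(-g_{\theta,\mu^N},\phi_{\theta,\mu^N})$, and that

$$\mathbb E_f\|c\|^2=I(\theta,\mu^N). \tag{2}$$

Repeatedly maximizing $\Gamma$ could overfit the particles. We prevent this by allowing only moves with a short description, and accepting a move only when its gain pays for that description.

> **Algorithm 1: Occam EM**
>
> **Input:** $N\ge2$, particles $z_0^{1:N}$, a fixed $\theta_0$, the model $V$, and the law of $f$.
>
> Set $a=6D+2\log N$ and the clock $n=0$. While $n<N$, perform the following iteration.
>
> 1. Increase $n$ by one. Draw a fresh feature $f$ and compute $c$.
> 2. Let $q\in\mathbb Z^D$ be nearest to $\sqrt D\,c/\|c\|$. If $c=0$, take $q=(1,0,\dots,0)$.
> 3. Let $\xi$ maximize $\Gamma$ over $\{2^{-m}q/\|q\|:\ m=1,\dots,\lceil\log_2N\rceil\}$.
> 4. If $\Gamma(\xi)\ge(a+n)/N$, set $\theta\leftarrow\theta+\xi^\theta$, set $z^i\leftarrow z^i+f(z^i)\xi^z$ for all $i$, and reset $n=0$. Otherwise the iteration is *idle*.
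>
> **Return** the final parameter and particles.

Ties are broken by a fixed rule. Let $\tau$ be the number of iterations, and put $I_t=I(\theta_t,\mu_t^N)$. If $S_t$ is the composition of the maps applied before iteration $t$, the *empirical free energy* is

$$\hat{\mathcal F}_t=\frac1N\sum_{i=1}^N\Big[\log\mu_0(z_0^i)-\log\det JS_t(z_0^i)+V\big(\theta_t,S_t(z_0^i)\big)\Big]. \tag{3}$$

Each accepted move lowers it by exactly $\Gamma(\xi)$, so it never increases.

**Theorem 2.** *Let Assumptions 3 and 4 hold, and let $\delta\in(0,1)$. Put*

$$\tilde\Delta=\max(\Delta_N,0)+\frac{\log(8/\delta)}N,\qquad L=2(M_0+M_1\tilde\Delta+1),$$

$$\eta=\frac{4L}N\Big(a+1+\log\frac{4(\tilde\Delta N+1)}\delta\Big)+\frac{L^2}{N^2},\qquad W=16L\tilde\Delta+\frac{L^2}2\log\frac4\delta .$$

*With probability at least $1-\delta$, Occam EM has all of the following properties.*

*(a) It stops after $\tau\le(2\tilde\Delta+1)N$ iterations, and $\ell(\theta_t)\ge\ell_*-\tilde\Delta$ for all $t\le\tau$.*

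*(b) Let $\mathbb E_t$ denote expectation over the feature drawn at iteration $t$. Then*

$$\mathbb E_t\big[\hat{\mathcal F}_{t+1}-\hat{\mathcal F}_t\big]\le-\frac{(I_t-\eta)_+}{4L}\quad(t<\tau),\qquad\sum_{t<\tau}(I_t-\eta)_+\le W .$$

*(c) Its output satisfies*

$$I(\theta_\tau,\mu^N_\tau)\le\eta+\frac WN=O\Big(\frac{L\big(D+\tilde\Delta+\log N\big)+L^2\log(4/\delta)}N\Big),$$

*where the implied constant is universal.*

The proof is in App. A.3. The algorithm uses none of $M_0$, $M_1$, $\Delta$ or $\delta$.

**Computational Complexity.** An iteration of Occam EM takes $N$ evaluations of $\nabla V$, $f$ and $\nabla f$, and $O(N\log N)$ evaluations of $V$. No pairwise interactions are computed. Reaching $I\le\varepsilon$ therefore costs $\tilde O(\varepsilon^{-2})$ evaluations in total. SVGD EM, by Theorem 1, needs $O(\varepsilon^{-3})$.

### 2.4 From the Free Energy to the Marginal Likelihood

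To control $\nabla\ell$, we use a kernel that also detects particles in the tails. Let $k_\star$ be the kernel of the following feature.

- With probability $\frac12$, take $f(z)=z_j/\langle z\rangle$ for a uniformly chosen coordinate $j$.
- Otherwise take $f(z)=\cos(\langle\omega,z\rangle+\beta)/\langle\omega\rangle$, with $\omega$ standard multivariate Cauchy and $\beta$ uniform on $[0,2\pi]$.

Thus $k_\star$ is a normalized linear kernel plus a Matérn kernel. It satisfies Assumption 3 and, for a suitable $B$, the kernel conditions of Theorem 1(b).

**Assumption 5.** The superlevel sets of $\ell$ are bounded, and $V$ is $C^{s+1}$ with $s=\lceil(d_z+3)/2\rceil$. For every compact $K\subset\mathbb R^{d_\theta}$, the derivatives of $V$ of orders $1,\dots,s+1$ are bounded by a polynomial in $\|z\|$, uniformly over $\theta\in K$. Moreover, there are $\alpha,b>0$, depending on $K$, such that

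$$\langle z,\nabla_zV\rangle\ge\alpha\|z\|\big(1+\|\nabla_\theta V\|\big)\qquad(\theta\in K,\ \|z\|\ge b). \tag{4}$$

Condition (4) holds, for example, if Assumption 2 holds and $\langle z,\nabla_zV\rangle$ grows quadratically in $\|z\|$, locally uniformly in $\theta$. The posteriors may be multimodal.

**Theorem 3.** *Let $k=k_\star$, let Assumption 5 hold, and fix $\bar\Delta>0$. There are constants $C,p$, depending only on the model and $\bar\Delta$, such that the following hold for $N\ge2$.*

*(a) Under Assumption 4, with probability at least $1-\delta-\mathbb P(\tilde\Delta>\bar\Delta)$, Occam EM stops with $N\le\tau\le(2\bar\Delta+1)N$ and*

$$\|\nabla\ell(\theta_\tau)\|^2\le\varepsilon_N:=\frac{C(\log N)^p\log(4/\delta)}N .$$

*If $\ell$ is concave, then also $\ell_*-\ell(\theta_\tau)\le C\sqrt{\varepsilon_N}$. If $\ell$ is strongly concave, then $\ell_*-\ell(\theta_\tau)+\|\theta_\tau-\theta_*\|^2\le C\varepsilon_N$.*

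*(b) In the setting of Theorem 1(b), outside its exceptional event and under its condition on $\Delta_N$, SVGD EM satisfies*

$$\frac1T\sum_{t=1}^T\|\nabla\ell(\theta_t)\|^2\le C(\log N)^p\Big(\frac1{\gamma T}+\frac1N\Big).$$

The proof is in App. A.4.

## 3 RELATED WORK

**Comparison with Banerjee et al. (2025) and Liu et al. (2026).** The descent lemma of Sharrock et al. (2024) builds on Korba et al. (2020) and Salim et al. (2022). For plain SVGD in the population limit, Liu et al. (2026) have already removed T1, by bounding the mean score through the KL divergence. Theorem 1(a) is the analogue for SVGD EM. Our main claims concern finite $N$.

The first finite-particle rate for SVGD is due to Shi and Mackey (2023). Banerjee et al. (2025) reached squared KSD $O(1/N)$ by tracking the entropy of the joint law of the particles, and Theorem 1(b) starts from their idea. To our knowledge, the best discrete-time bounds are those of Liu et al. (2026). The table compares orders in $N$ when $d_\theta=0$.

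| Result | Squared KSD | Iterations | Cost per iteration | Iterate | Learning rate | Model |
|---|---|---|---|---|---|---|
| Liu et al., Thm. 3 | $1/N$ | $N^2$ | $N^2$ | average | tuned, shrinks with $N$ | bounded Hessian, diagonal condition |
| Liu et al., Thm. 4 | $N^{-2/3}$ | $N^{3/2}$ | $N^2$ | average | tuned | bounded Hessian |
| Theorem 1 | $1/N$ | $N$ | $N^2$ | average | tuned, constant | bounded Hessian |
| Theorem 2 | $\log N/N$ | $N$ | $N\log N$ | last | none | Assumption 4 |

The diagonal condition is their Assumption 2.4. Their bounds hold in expectation, while ours hold with high probability. A constant learning rate is possible in Theorem 1 because a pathwise entropy keeps the empirical score bounded for order $N$ steps. Liu et al. leave finite-particle SVGD under upper smoothness open. Theorem 2 covers that class of targets, though with a modified algorithm.

Other modified algorithms include the virtual particle methods of Das and Nagaraj (2023). Last-iterate results are known in continuous time, for target-adapted kernels on compact manifolds (Teolis and de Hoop, 2026) and for Langevin-regularized dynamics under a log-Sobolev inequality (Banerjee and Kim, 2026).

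**Particle methods for MMLE and tuning-free sampling.** Langevin-based methods have finite-particle guarantees under strong log-concavity, with tuned learning rates (Akyildiz et al., 2023; Caprio et al., 2024). Rozzio et al. (2026) add momentum to SVGD EM and evaluate it empirically. Sharrock and Nemeth (2025) analyze tuning-free schedules for geodesically convex objectives on the Wasserstein space.

**Sources of the techniques.** Our moves are planar flows (Rezende and Mohamed, 2015), composed greedily in the spirit of Tabak and Turner (2013). Random features (Rahimi and Recht, 2007) appear in Stein methods in Liu and Wang (2018) and Huggins and Mackey (2018), and Sharrock et al. (2024) suggest them as a way to reduce cost. The rounding step resembles gradient quantization (Alistarh et al., 2017).

Lemma 3 is a description-length bound in the tradition of Blumer et al. (1987) and Barron and Cover (1991). Accepting only significant gains, so that a sample can be reused, is the idea behind the Ladder of Blum and Hardt (2015). Lemma 1 is a form of the known sub-Gaussianity of the score (e.g., Negrea, 2022). The tail argument for Theorem 3 and the form of $k_\star$ follow ideas of Gorham and Mackey (2017) and Kanagawa et al. (2022).

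## 4 EXAMPLES

**Toy hierarchical model.** Let $z_i\sim\mathcal N(\theta,1)$ and $x_i|z_i\sim\mathcal N(z_i,1)$. Here $V$ is quadratic and strongly convex in $z$, and $\ell$ is strongly concave. Assumptions 2, 4 and 5 hold, so Occam EM with $k_\star$ returns $\|\theta_\tau-\theta_*\|^2=\tilde O(1/N)$.

**Bayesian logistic regression.** With the prior $\mathcal N(\theta\mathbf 1,5\,\mathrm{Id})$, the potential $V$ is jointly convex and strongly convex in $z$. Its derivatives of order two and higher are bounded, and $\ell$ is concave by Prékopa's theorem. If $\ell$ has a unique maximizer, its superlevel sets are bounded and all three theorems apply.

**Poisson hierarchical model.** Let $z_i\sim\mathcal N(\theta,1)$ and $x_i|z_i\sim\mathrm{Poisson}(e^{z_i})$. This $V$ is not upper smooth. Assumption 4 nevertheless holds with $\Lambda=C\big(1+\sum_i(|z_i-\theta|+e^{z_i})\big)$ for large $C$, with $M_1=2C$, and with $M_0$ large. Indeed, each factor $\exp(x_iz_i-e^{z_i}/2)$ is bounded, and the remaining integral does not depend on $\theta$. So Theorem 2 applies.

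## 5 DISCUSSION

**Summary.** The convergence guarantee for SVGD EM holds with finitely many particles, a constant learning rate and no transport inequality. Occam EM attains the same accuracy, up to a logarithm, at its last iterate. It needs no tuning and saves a factor of nearly $N$ in cost.

**Limitations and Future Work.** We do not prove that Coin EM itself converges. Theorem 3 bounds the likelihood gap, not the free energy gap, which is infinite for an empirical measure. It also requires more smoothness than Theorem 2 of Sharrock et al. (2024), and its constants $C,p$ depend on the dimension in a way we have not tracked.

Our kernels are fixed, so the median heuristic is not covered. The acceptance rule of Occam EM is designed for $N$ much larger than $D$, and may reject every move otherwise. We report no experiments.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Preliminary Lemmas

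**Lemma 1.** *If $V$ is $M$-upper smooth, then for every $\theta$,*

$$\int e^{\|\nabla_zV\|^2/(4M)}\pi_\theta\,dz\le e^{d_z+\ell(\theta)},\qquad\int e^{\|\nabla V\|^2/(4M)}\pi_\theta\,dz\le e^{D+\ell_*}.$$

*Proof.* Let $U$ be $M$-upper smooth on $\mathbb R^n$ and let $h\sim\mathcal N(0,M^{-1}\mathrm{Id})$. A Gaussian integral gives

$$\mathbb E\,e^{-U(y+h)}\ge e^{-U(y)}\,\mathbb E\,e^{-\langle\nabla U(y),h\rangle-M\|h\|^2/2}=2^{-n/2}e^{-U(y)}e^{\|\nabla U(y)\|^2/(4M)}.$$

Integrate over $z$, first with $U=V(\theta,\cdot)$ and then with $U=V$. The left side becomes $e^{\ell(\theta)}$ in the first case and at most $e^{\ell_*}$ in the second. Finally, $2^{n/2}\le e^n$. ∎

**Lemma 2.** *If $X$ is a real square matrix with $\|X\|_{\rm op}\le\frac12$, then $\det(\mathrm{Id}+X)>0$ and $\log\det(\mathrm{Id}+X)\ge\operatorname{tr}X-\|X\|_{\rm HS}^2$.*

*Proof.* We have $\log\det(\mathrm{Id}+X)=\sum_{n\ge1}(-1)^{n+1}\operatorname{tr}(X^n)/n$. For $n\ge2$, $|\operatorname{tr}X^n|\le2^{2-n}\|X\|^2_{\rm HS}$, and $\sum_{n\ge2}2^{2-n}/n\le1$. ∎

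### A.2 Proof of Theorem 1

By Assumption 1 and Cauchy–Schwarz, $\|u(z)\|$ and $\|Ju(z)\|_{\rm HS}$ are at most $B\|u\|_{\mathcal H}$ for $u\in\mathcal H$. Likewise $|k|$, $\|\nabla_1k\|$ and $\|\nabla_1\nabla_2k\|_{\rm HS}$ are at most $B^2$.

Let $\nabla V(\theta,\cdot)$ be $\mu$-integrable, and write $g=g_{\theta,\mu}$ and $\phi=\phi_{\theta,\mu}$. Taylor's theorem, the bound $\gamma M\le\frac12$, and (1) give

$$\int\big[V(\theta-\gamma g,z)-V(\theta,z)\big]d\mu\le-\tfrac34\gamma\|g\|^2, \tag{5}$$

$$\int\big[V(\theta,z+\gamma\phi(z))-V(\theta,z)-\gamma\operatorname{div}\phi(z)\big]d\mu\le-\gamma\big(1-\tfrac12\gamma MB^2\big)\|\phi\|^2_{\mathcal H}. \tag{6}$$

**Part (a).** Suppose inductively that $\mathcal F(\theta_t,\mu_t)+\ell_*\le\bar\Delta$. We use the Donsker–Varadhan inequality $\int\psi\,d\mu\le\mathrm{KL}(\mu\|p)+\log\int e^\psi dp$. Together with Lemma 1, it shows that $\nabla V(\theta_t,\cdot)\in L^2(\mu_t)$.

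By (5), the parameter step lowers $\mathcal F$ by at least $\frac34\gamma\|g_{\theta_t,\mu_t}\|^2$. Hence $\mathrm{KL}(\mu_t\|p_{\theta_{t+1}}(\cdot|x))\le\bar\Delta$. The same two inequalities now give

$$\int\|\nabla_zV(\theta_{t+1},z)\|^2d\mu_t\le4M(\bar\Delta+d_z)=R^2 .$$

So $\phi=\phi_{\theta_{t+1},\mu_t}$ satisfies $\|\phi\|_{\mathcal H}\le B(1+R)$ and $\gamma\|J\phi\|_{\rm HS}\le\frac12$. Thus $\mathrm{id}+\gamma\phi$ is a diffeomorphism. By a change of variables, Lemma 2 and (6), the particle step changes $\mathcal F$ by

$$\begin{aligned}&\int\big[V(\theta_{t+1},z+\gamma\phi)-V(\theta_{t+1},z)-\log\det(\mathrm{Id}+\gamma J\phi)\big]d\mu_t\\&\qquad\le-\gamma\big(1-\gamma B^2(\tfrac M2+1)\big)\|\phi\|_{\mathcal H}^2\le-\tfrac\gamma2\|\phi\|_{\mathcal H}^2 .\end{aligned}$$

This proves the claim and continues the induction.

**Part (b).** For $\mathbf z=(z^1,\dots,z^N)$, let $g$ and $\phi$ be computed from $\theta$ and the empirical measure of $\mathbf z$. Put $\mathbf b(\theta,\mathbf z)=(\phi(z^i))_{i\le N}$. An iteration applies the $C^1$ maps

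$$P(\theta,\mathbf z)=(\theta-\gamma g,\mathbf z),\qquad Q(\theta,\mathbf z)=(\theta,\mathbf z+\gamma\mathbf b)$$

in that order. Define

$$G(\theta,\mathbf z)^2=\frac1N\sum_i\|\nabla_zV(\theta,z^i)\|^2,\qquad U(\theta,\mathbf z)=\sum_iV(\theta,z^i)-\log\nu(\theta)+N\ell_* .$$

*Step 1: the parameter step.* Since $\gamma M\le\frac12$, the map $P$ is injective and $\det JP\ge(1-\gamma M)^{d_\theta}\ge e^{-2\gamma Md_\theta}$. The term $-\log\nu$ increases by at most $\gamma\sqrt N\|g\|\le\gamma(N\|g\|^2/4+1)$. With (5), this gives

$$U\circ P-U-\log\det JP\le-\tfrac12N\gamma\|g\|^2+\gamma(1+2Md_\theta). \tag{7}$$

*Step 2: injectivity of the particle step.* Take two configurations $\mathbf z$ and $\mathbf w$, and put $e_i=\|z^i-w^i\|$. The kernel bounds give

$$\|\mathbf b^i(\theta,\mathbf z)-\mathbf b^i(\theta,\mathbf w)\|\le\frac{B^2}N\sum_j\Big[(e_i+e_j)\big(1+\|\nabla_zV(\theta,z^j)\|\big)+Me_j\Big].$$

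By Cauchy–Schwarz,

$$\|\mathbf b(\theta,\mathbf z)-\mathbf b(\theta,\mathbf w)\|\le B^2\big(M+2G(\theta,\mathbf z)+2\big)\|\mathbf z-\mathbf w\| .$$

So on the set $\{G\le R\}$, the map $Q$ is injective and $\|\gamma J_{\mathbf z}\mathbf b\|_{\rm op}\le\frac12$.

*Step 3: descent in the particle step.* Write $J_{\mathbf z}\mathbf b=\mathbf A+\mathbf C$. Here $\mathbf A$ is block diagonal with blocks $J\phi(z^i)$, and

$$\mathbf C_{ij}=\tfrac1N\Big[\nabla_1^2k(z^j,z^i)-\nabla_zV(\theta,z^j)\nabla_1k(z^j,z^i)^\top-k(z^j,z^i)\nabla_z^2V(\theta,z^j)\Big].$$

On $\{G\le R\}$ we have

$$\|\mathbf A\|_{\rm HS}^2\le NB^2\|\phi\|_{\mathcal H}^2,\qquad|\operatorname{tr}\mathbf C|\le B^2(\sqrt{d_z}+R+Md_z),$$

$$\|\mathbf C\|_{\rm HS}^2\le B^4(1+R+M\sqrt{d_z})^2\le B^4(1+R+M)(1+R+Md_z).$$

Since $2\gamma B^2(1+R+M)\le1$, Lemma 2 yields

$$\log\det JQ\ge\gamma\sum_i\operatorname{div}\phi(z^i)-2\gamma^2NB^2\|\phi\|^2_{\mathcal H}-2\gamma B^2\big((M+1)d_z+R\big).$$

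Combine this with (6) and $\gamma B^2(M/2+2)\le\frac12$. On $\{G\le R\}$,

$$U\circ Q-U-\log\det JQ\le-\tfrac12N\gamma\|\phi\|^2_{\mathcal H}+2\gamma B^2\big((M+1)d_z+R\big). \tag{8}$$

*Step 4: a pathwise entropy.* Let $\Phi_n$ be the composition of the first $n$ maps in the sequence $P,Q,P,Q,\dots$. Let $\Omega_n$ be the set of initial states for which each $Q$ among these maps is applied at a point of $\{G\le R\}$. On $\Omega_n$, the map $\Phi_n$ is injective with positive Jacobian determinant. With $p_0=\nu\otimes\mu_0^{\otimes N}$, define there

$$H_n=\log p_0-\log\det J\Phi_n+U\circ\Phi_n,\qquad\text{so that }H_0=N\Delta_N .$$

For any measurable $\Psi$, the area formula gives

$$\mathbb E\big[\mathbf 1_{\Omega_n}e^{\Psi\circ\Phi_n-H_n}\big]\le\int_{\Omega_n}e^{(\Psi-U)\circ\Phi_n}\det J\Phi_n\le\int e^{\Psi-U}\,d\theta\,d\mathbf z .$$

The last integral is at most one for $\Psi=0$. By Lemma 1, it is also at most one for

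$$\Psi_1=N\Big[\frac{G^2}{4M}-d_z+\ell_*-\ell(\theta)\Big].$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\Psi_1\circ\Phi_{2t+1}\le H_{2t+1}+\lambda\ \text{ on }\Omega_{2t+1}\quad(0\le t<T),\qquad0\le H_{2T}+\lambda\ \text{ on }\Omega_{2T}. \tag{9}$$

*Step 5: induction.* Assume (9) and the condition on $\Delta_N$. Every initial state lies in $\Omega_1$. If it lies in $\Omega_{2t+1}$ with $t<T$, then (7) and (8) give $H_{2t+1}\le N\Delta_N+\gamma\kappa T$. By (9),

$$\frac{G(\theta_{t+1},\mathbf z_t)^2}{4M}+\ell_*-\ell(\theta_{t+1})\le\bar\Delta+d_z .$$

This proves the bound on $\ell(\theta_{t+1})$. It also gives $G(\theta_{t+1},\mathbf z_t)\le R$, so the initial state lies in $\Omega_{2t+2}=\Omega_{2t+3}$.

By induction it lies in $\Omega_{2T}$. Summing (7) and (8), and using the last part of (9),

$$0\le H_{2T}+\lambda\le N\Delta_N+\lambda+\gamma\kappa T-\tfrac12N\gamma\sum_{t<T}\tilde I_t .$$

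Rearranging completes the proof. ∎

### A.3 Proof of Theorem 2

The first lemma shows that the algorithm cannot overfit its particles. It uses no smoothness of $V$.

**Lemma 3.** *Let $\psi$ be measurable with $\int e^{\psi(\theta,z)}\pi_\theta(z)\,dz\le e^{\ell_*}$ for all $\theta$. With probability at least $1-\delta'$, at every time $t$ reached by the algorithm,*

$$\frac12\big(\hat{\mathcal F}_0-\hat{\mathcal F}_t\big)+\frac1N\sum_i\psi(\theta_t,z_t^i)\le\Delta_N+\frac{\log(2/\delta')}N .$$

*Proof.* Draw all features $f_0,f_1,\dots$ in advance and condition on them. The initial particles remain independent with law $\mu_0$.

A *record* is a finite list $w=((n_j,m_j,q_j))_{j\le r}$ of integers $n_j\ge1$ and $1\le m_j\le\lceil\log_2N\rceil$, and vectors $q_j\in\mathbb Z^D$ with $0<\|q_j\|\le\frac32\sqrt D$. It prescribes the move $2^{-m_j}q_j/\|q_j\|$ with the feature of iteration $n_1+\dots+n_j-1$. It therefore determines a parameter $\theta_w$ and a diffeomorphism $S_w$, neither of which depends on the particles. Its *price* is $|w|=\sum_j(a+n_j)$.

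We first sum over records. The unit cubes centered at the admissible $q$ lie in a ball of radius $2\sqrt D$, whose volume is at most $(8\pi e)^{D/2}\le9^D$. Also $\lceil\log_2N\rceil\le2N/3$ and $\sum_{n\ge1}e^{-n/2}<1.55$. Hence

$$\sum_{(n,m,q)}e^{-(a+n)/2}\le1.55\cdot\tfrac23\cdot(9e^{-3})^D<\tfrac12,\qquad\text{and so}\qquad\sum_we^{-|w|/2}\le2 .$$

Define $\hat{\mathcal F}_w$ by (3), with $(\theta_w,S_w)$ in place of $(\theta_t,S_t)$, and put

$$Y_w=\sum_i\psi\big(\theta_w,S_w(z_0^i)\big)-N(\hat{\mathcal F}_w+\ell_*).$$

By independence and a change of variables,

$$\mathbb E\,e^{Y_w}\le\Big(e^{-\ell_*}\int e^{\psi(\theta_w,z)}\pi_{\theta_w}(z)\,dz\Big)^N\le1 .$$

Markov's inequality and a union bound show that, with probability at least $1-\delta'$, we have $Y_w\le|w|/2+\log(2/\delta')$ for every record $w$.

Rounding moves a vector by at most $\sqrt D/2$, so the moves accepted before time $t$ form a record $w$. The acceptance rule gives $|w|\le N(\hat{\mathcal F}_0-\hat{\mathcal F}_t)$. Substitute this and use $\hat{\mathcal F}_0+\ell_*=\Delta_N$. ∎

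*Proof of Theorem 2.* We exclude four events, each of probability at most $\delta/4$.

*Step 1: stability and termination.* Apply Lemma 3 with $\delta'=\delta/4$ to $\psi=\ell_*-\ell(\theta)\ge0$ and to $\psi=(\Lambda-M_0)/M_1$. Since $\hat{\mathcal F}_t\le\hat{\mathcal F}_0$, outside the two exceptional events we have, at all times,

$$\hat{\mathcal F}_0-\hat{\mathcal F}_t\le2\tilde\Delta,\qquad\ell_*-\ell(\theta_t)\le\tilde\Delta,\qquad\bar\Lambda_t:=\frac1N\sum_i\Lambda(\theta_t,z_t^i)\le\frac L2-1. \tag{10}$$

The clock values $n_j$ of the accepted moves therefore satisfy $\sum_j(a+n_j)\le2\tilde\Delta N$. So there are at most $\tilde\Delta N$ moves, and $\tau=\sum_jn_j+N\le(2\tilde\Delta+1)N$. This proves (a).

*Step 2: the line search.* Suppose $\bar\Lambda_t\le L/2-1$, and let the feature be arbitrary. Then $\|c\|\le\bar\Lambda_t+1\le L/2$. By Assumption 4 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

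$$\Gamma(\xi)\ge\langle c,\xi\rangle-\big(\tfrac12\bar\Lambda_t+1\big)\|\xi\|^2\ge\langle c,\xi\rangle-\tfrac L2\|\xi\|^2\qquad(\|\xi\|\le\tfrac12).$$

For $c\ne0$, the point $q$ lies within $\sqrt D/2$ of the vector $\sqrt D\,c/\|c\|$, which has norm $\sqrt D$. So the angle between $q$ and $c$ is at most $30^\circ$.

If $\|c\|\ge L/N$, then $\|c\|/L\in[1/N,1/2]$. Some candidate then has length $\sigma\|c\|/L$ with $\sigma\in(\frac12,1]$, and its gain is at least

$$\frac{\|c\|^2}L\Big(\frac{\sqrt3}2\sigma-\frac{\sigma^2}2\Big)\ge\frac{\|c\|^2}{4L}.$$

Let $\Gamma_t$ be the largest gain among the candidates, and put $Z_t=\min\{(\Gamma_t)_+,L/16\}$. Since $\|c\|^2/(4L)\le L/16$, we have $\|c\|^2\le4LZ_t+L^2/N^2$ for every feature. By (2),

$$I_t\le4L\,\mathbb E_t[Z_t\mathbf 1_{\rm move}]+4L\,\mathbb E_t[Z_t\mathbf 1_{\rm idle}]+L^2/N^2. \tag{11}$$

In the next two steps we condition on the initial particles, so that $L$ and $\tilde\Delta$ are constants.

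*Step 3: accepted moves.* Put $X_t=Z_t\mathbf 1_{\rm move}$ for $t<\tau$, and $X_t=0$ afterwards. Then $0\le X_t\le L/16$, and $X_t\le\hat{\mathcal F}_t-\hat{\mathcal F}_{t+1}$ for $t<\tau$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process

$$T\mapsto\exp\Big(\frac{16}L\sum_{t<T}\big(\tfrac12\mathbb E_tX_t-X_t\big)\Big)$$

is a supermartingale started at one. By Ville's maximal inequality, it stays below $4/\delta$ outside an event of probability at most $\delta/4$. With (10), this gives

$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+\frac L8\log\frac4\delta\le4\tilde\Delta+\frac L8\log\frac4\delta=\frac W{4L}. \tag{12}$$

*Step 4: idle iterations.* Divide the run into periods, each beginning when the clock is set to zero. During a period the state is fixed until a move is accepted. For that state and a fresh feature, let $p_j$ be the probability that the largest gain is at least $(a+j)/N$. Put $\lambda'=\log(4(\tilde\Delta N+1)/\delta)$.

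Let $n_*$ be the least $n\le N$ with $\sum_{j\le n}p_j>\lambda'$, if one exists. It is determined at the start of the period. Given the past, the first $n_*$ iterations of the period are all idle with probability $\prod_{j\le n_*}(1-p_j)\le e^{-\lambda'}$.

Exclude this event for each of the first $\lfloor\tilde\Delta N\rfloor+1$ periods, at a total cost in probability of at most $\delta/4$. By Step 1 there are no further periods. Consequently, whenever the clock reads $n$ at iteration $t$, we have $\sum_{j<n}p_j\le\lambda'$. Therefore

$$\mathbb E_t[Z_t\mathbf 1_{\rm idle}]\le\int_0^{(a+n)/N}\mathbb P_t(\Gamma_t>x)\,dx\le\frac{a+1}N+\frac1N\sum_{j<n}p_j\le\frac{a+1+\lambda'}N. \tag{13}$$

*Step 5: conclusion.* By (11) and (13), $(I_t-\eta)_+\le4L\,\mathbb E_tX_t$ for all $t<\tau$. The first claim of (b) follows from $X_t\le\hat{\mathcal F}_t-\hat{\mathcal F}_{t+1}$, and the second from (12).

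The last $N$ iterations are idle, so each has $I_t=I_\tau$. Thus $N(I_\tau-\eta)_+\le W$, which is (c). ∎

### A.4 Proof of Theorem 3

**Proposition 1.** *Let $k=k_\star$, let Assumption 5 hold, and let $K$ be compact. There are $C,p$ such that*

$$\|\nabla\ell(\theta)\|^2\le C(\log N)^p\big(I(\theta,\mu)+N^{-2}\big)$$

*for all $\theta\in K$, all $N\ge2$, and all finitely supported probability measures $\mu$.*

*Proof.* Write $d=d_z$, $\phi=\phi_{\theta,\mu}$ and $\mathcal A=\mathcal A_\theta$. The constants $C,p$ may change from line to line, but are uniform over $\theta\in K$.

We use two standard facts. A translation-invariant kernel with spectral density proportional to $\langle\omega\rangle^{-(d+3)}$ has the Sobolev space $H^{(d+3)/2}$ as its RKHS (Wendland, 2005, Ch. 10). The RKHS of a sum of kernels contains that of each summand, with no increase in norm (Aronszajn, 1950). Hence $z/\langle z\rangle$ belongs to $\mathcal H$, and $\|u\|_{\mathcal H}\le C\|u\|_{H^s}$ for vector fields $u\in H^s$.

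By (4) and the local boundedness of $\nabla V$,

$$V(\theta,z)\ge\alpha\|z\|-C,\qquad V(\theta,rz)-V(\theta,z)\ge\alpha(r-1)\|z\|-C\quad(r\ge1). \tag{14}$$

The first bound, applied on a compact neighborhood of $K$, justifies differentiation under the integral. So $\ell$ is $C^1$ and $\nabla\ell(\theta)=-\int\nabla_\theta V\,p_\theta(z|x)\,dz$.

Fix a coordinate $i$, and put $\zeta=\partial_{\theta_i}V+\partial_i\ell(\theta)$ and $h=\zeta e^{-V}$. Then $\int h\,dz=0$, and the $z$-derivatives of $h$ up to order $s$ are bounded by $C\langle z\rangle^pe^{-V}$. The integral $\int\zeta\,d\mu$ is the $i$th coordinate of $g_{\theta,\mu}+\nabla\ell(\theta)$, so it suffices to bound it.

*Step 1: solving the Stein equation.* For $z\ne0$, let

$$v(z)=-z\int_1^\infty h(rz)\,r^{d-1}dr .$$

Then $\operatorname{div}v=-\int_1^\infty\partial_r\big(r^dh(rz)\big)dr=h$. By (14), on $\{\|z\|\ge1\}$ the derivatives of $v$ up to order $s$ are bounded by $C\langle z\rangle^pe^{-V}$.

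Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\{\|z\|\le1\}$ and zero on $\{\|z\|\ge2\}$. The function

$$h_0=h-\operatorname{div}\big((1-\chi)v\big)=\chi h+\langle\nabla\chi,v\rangle$$

has integral zero, support in $[-2,2]^d$, and bounded $C^s$ norm. Fix a smooth probability density $\varrho$ supported in $[-2,2]$. For $1\le j\le d$, let

$$h_j(z)=\varrho(z_1)\cdots\varrho(z_j)\int h_0(y_1,\dots,y_j,z_{j+1},\dots,z_d)\,dy .$$

Then $h_d=0$, and $h_{j-1}-h_j$ integrates to zero in $z_j$. Let the $j$th component of $v_0$ be the antiderivative of $h_{j-1}-h_j$ in $z_j$, started from $-\infty$. The field $v_0$ is supported in $[-2,2]^d$, has bounded $C^s$ norm, and satisfies $\operatorname{div}v_0=h_0$.

Put $u=e^V\big((1-\chi)v+v_0\big)$. Then $\mathcal Au=e^V\operatorname{div}(e^{-V}u)=\zeta$, and the derivatives of $u$ up to order $s$ are bounded by $C\langle z\rangle^p$.

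*Step 2: truncation.* For $\rho\ge1$, let $\chi_\rho=\chi(\cdot/\rho)$. Then $\|\chi_\rho u\|_{\mathcal H}\le C\rho^p$. The difference

$$\zeta-\mathcal A(\chi_\rho u)=(1-\chi_\rho)\zeta-\langle\nabla\chi_\rho,u\rangle$$

vanishes on $\{\|z\|<\rho\}$ and is bounded in absolute value by $\|\nabla_\theta V\|+C\rho^p$. By (1),

$$\Big|\int\zeta\,d\mu\Big|\le C\rho^p\Big(\|\phi\|_{\mathcal H}+\int_{\|z\|\ge\rho}\big(1+\|\nabla_\theta V\|\big)d\mu\Big). \tag{15}$$

*Step 3: the tail.* Put

$$\sigma(z)=\big(1+e^{-\alpha(\langle z\rangle-\rho)/4}\big)^{-1},\qquad w(z)=\sigma(z)\,\frac z{\langle z\rangle}.$$

The derivatives of $(1-\sigma)z/\langle z\rangle$ up to order $s$ are bounded by $C\min\{1,e^{-\alpha(\langle z\rangle-\rho)/4}\}$. Since $z/\langle z\rangle\in\mathcal H$, it follows that $\|w\|_{\mathcal H}\le C\rho^{d/2}$. Direct differentiation gives

$$-\mathcal Aw\ge\sigma\Big[\frac{\langle z,\nabla_zV\rangle-d}{\langle z\rangle}-\frac\alpha4\Big].$$

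Choose $b'\ge\max(b,1)$ so that $\|z\|/\langle z\rangle\ge\frac34$ and $d/\langle z\rangle\le\alpha/4$ whenever $\|z\|\ge b'$. By (4), on that region $-\mathcal Aw\ge\frac\alpha4\sigma(1+\|\nabla_\theta V\|)$. On $\{\|z\|<b'\}$ we have $-\mathcal Aw\ge-Ce^{-\alpha\rho/4}$. Finally, $\sigma\ge\frac12$ on $\{\|z\|\ge\rho\}$. So for $\rho\ge b'$, identity (1) gives

$$\int_{\|z\|\ge\rho}\big(1+\|\nabla_\theta V\|\big)d\mu\le C\rho^{d/2}\|\phi\|_{\mathcal H}+Ce^{-\alpha\rho/4}.$$

Insert this in (15) with $\rho=b'+(4/\alpha)\log N$. We obtain

$$\|g_{\theta,\mu}+\nabla\ell(\theta)\|\le C(\log N)^p\big(\|\phi\|_{\mathcal H}+N^{-1}\big),$$

which proves the proposition. ∎

*Proof of Theorem 3.* The set $K=\{\ell\ge\ell_*-\bar\Delta-d_z\}$ is compact and contains a maximizer $\theta_*$.

For (a), work on the event of Theorem 2 intersected with $\{\tilde\Delta\le\bar\Delta\}$. There $\theta_\tau\in K$ and $I_\tau\le C\log(4N/\delta)/N$, so Proposition 1 gives the gradient bound. If $\ell$ is concave, then $\ell_*-\ell(\theta_\tau)\le\operatorname{diam}(K)\|\nabla\ell(\theta_\tau)\|$. If $\ell$ is $m$-strongly concave, then $\ell_*-\ell(\theta_\tau)\le\|\nabla\ell(\theta_\tau)\|^2/(2m)$ and $\|\theta_\tau-\theta_*\|\le\|\nabla\ell(\theta_\tau)\|/m$.

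For (b), Theorem 1(b) gives $\theta_1,\dots,\theta_T\in K$ and $\frac1T\sum_{t<T}\tilde I_t\le2\bar\Delta/(\gamma T)$. By Assumption 2, $\|g_{\theta_{t+1},\mu_t^N}\|\le(1+\gamma M)\|g_{\theta_t,\mu_t^N}\|$, so $I(\theta_{t+1},\mu_t^N)\le\frac94\tilde I_t$. Apply Proposition 1 to each pair $(\theta_{t+1},\mu_t^N)$ and average over $t$. ∎
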